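\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Usfer}{\mathbb S}
\newcommand{\nullv}{\mathbf 0}
\newcommand{\gph}{{\rm gph}\,}
\newcommand{\bd}{{\rm bd}\,}
\newcommand{\id}{{\rm id}}
\newcommand{\Der}{{\rm D}}
\newcommand{\Cper}{{\rm C}^1_{\rm per}}
\newcommand{\Fam}{\mathcal E}
\newcommand{\Gr}{\mathcal M}
\newcommand{\gd}{{\rm d}}
\newcommand{\ball}[2]{{\rm B}[#1;#2]}
\newcommand{\oball}[2]{{\rm B}(#1;#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
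\newcommand{\Rcoder}[2]{\widehat{\rm D}^*#1(#2)}
\newcommand{\Pc}[2]{(\mathfrak P_{#1,#2})}

\title{On the instability of the coderivative criterion\\
for global invertibility beyond dimension two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonsmooth version of Hadamard's theorem asserts that a continuous, locally
hypomonotone self-mapping of $\R^n$ with uniformly positive definite regular
coderivative has a Lipschitz continuous inverse. Hypomonotonicity is known to
be dispensable in it. This paper asks whether it remains dispensable when
positive definiteness holds only up to a small angle. The answer is
affirmative for $n\le2$. For $n\ge3$ it is negative, however small the angle:
there are continuous mappings that satisfy the relaxed condition, are
uniformly as close to the identity as desired, and are injective on no open
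set. In every dimension, the invertible mappings among those satisfying the
relaxed condition are characterized by a one-sided H\"older estimate, which is
much weaker than hypomonotonicity and is needed only on a dense set of points.
\end{abstract}

\noindent{\bf Keywords:} Global inversion; regular coderivative;
hypomonotonicity; linear openness; strong regularity; convex integration.

\section{Introduction}

Hadamard's theorem \cite{Hada06} draws a global conclusion from an
infinitesimal hypothesis: a ${\rm C}^1$ self-mapping of $\R^n$ whose
derivatives have uniformly bounded inverses is a diffeomorphism. Its nonsmooth
extensions replace the derivative with Clarke's generalized Jacobian
\cite{Pour82}, with pseudo-Jacobians \cite{JaLaMa19}, or with metric
properties \cite{AruZhu19,Gutu22}. For mappings that are merely continuous,
Uderzo derived the following one from the local theory of
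\cite{Mord18,MorNgh16}. It is expressed through the regular coderivative
$\widehat{\rm D}^*f$.

\begin{theorem}[{\cite[Theorem 4.2]{Uder23}}]\label{thm:Uderzo}
Let $f:\R^n\longrightarrow\R^n$ and $\alpha>0$ be such that:
\begin{itemize}
\item[(i)] $f$ is continuous;
\item[(ii)] $f$ is locally hypomonotone, i.e. each point has a neighbourhood
on which $f+t\,\id$ is monotone for some $t>0$;
\item[(iii)] $\ip uv\ge\alpha\|v\|^2$ for all $x,v\in\R^n$ and
$u\in\Rcoder fx(v)$.
\end{itemize}
Then $f$ is bijective and $f^{-1}$ is Lipschitz continuous with constant
$\alpha^{-1}$.\footnote{Two misprints of \cite{Uder23} are corrected here: a
square is missing in the definition of hypomonotonicity, and the constant is
printed as $\alpha$.}
\end{theorem}

Hypothesis (ii) can be omitted, because by a theorem of Chieu and Trang
\cite{ChiTra12} the other two already make $f-\alpha\,\id$ monotone.
Hypothesis (iii), for its part, is fragile outside the Lipschitz class.

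\begin{example}\label{ex:rotation}
Let $g$ satisfy (iii) with $\alpha=1$, and let $f=A\circ g$, where $A$ is
linear and $\|A-\id\|\le\epsilon<1$. If
$u\in\Rcoder fx(v)=\Rcoder gx(A^*v)$, then
$$
 \ip uv+\epsilon\|u\|\|v\|\ge\ip u{A^*v}\ge\|A^*v\|^2\ge(1-\epsilon)^2\|v\|^2 .
$$
The term $\epsilon\|u\|\|v\|$ cannot be removed. Take
$g(x_1,x_2)=(x_1+\sqrt[3]{x_1},x_2)$, and let $A$ be the rotation by a small
angle $\theta>0$. For $z=t^3(1,-K)$, with $K>\cot\theta$, one finds
$\ip{f(z)}z=\|z\|^2\cos\theta-t^4(K\sin\theta-\cos\theta)$. Hence
$\ip{f(z)}z/\|z\|^2\to-\infty$ as $t\to0$. So $f$ violates (ii), and therefore
(iii), although it is as invertible as $g$.
\end{example}

What survives a slight change of coordinates is thus the following inequality,
where $\epsilon\ge0$ and $\alpha>0$:
\begin{equation}\tag{$\mathfrak P_{\epsilon,\alpha}$}
 \ip uv+\epsilon\|u\|\|v\|\ge\alpha\|v\|^2,\qquad
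 \forall x,v\in\R^n,\ \forall u\in\Rcoder fx(v).
\end{equation}
For $\epsilon<1$ it allows the angle between $u$ and $v$ to exceed a right
angle by at most $\arcsin\epsilon$. If $f$ is Lipschitz continuous with
constant $\ell<\alpha/\epsilon$, it gives back (iii) with
$\alpha-\epsilon\ell$ in place of $\alpha$. For continuous mappings no such
reduction is available, and one is led to ask: \emph{is every continuous
mapping satisfying $\Pc\epsilon\alpha$ invertible, at least when $\epsilon$ is
small?} This question does not seem to have been considered. The aim of the
paper is to prove that, for $0\le\epsilon<1$,
\begin{center}
\emph{the answer is affirmative if and only if $\epsilon=0$ or $n\le2$,}
\end{center}
and to determine what has to be added in the remaining cases. For $n\ge3$ and
any $\epsilon>0$, a solution of $\Pc\epsilon\alpha$ may be nowhere locally
injective, and it may take arbitrary values on a given finite set. On the other
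hand, a solution is invertible as soon as it is differentiable on a dense set,
or locally H\"older continuous with an exponent above an explicit threshold of
order $\epsilon^2/4$.

The closest positive results are those of Kovalev and Onninen \cite{KovOnn11}
(see also \cite{KoOnRa10}). They invert mappings in $W^{1,n}_{\rm loc}$ such
that $\ip{\Der f(x)v}v\ge-\epsilon\|\Der f(x)v\|\|v\|$ for almost every $x$,
under further hypotheses that make $f$ discrete and open. Their proof deforms
$f$ into $f+t\,\id$, using an idea they credit to Kirchheim and Sz\'ekelyhidi.
A deformation is used here as well, but no Sobolev regularity is assumed, and
discreteness is precisely what is at stake. On the negative side,
\cite[Example 3.9]{ChLeMN16} shows that the \emph{set-valued} mapping
$x\mapsto x+[0,1]$ satisfies (iii) without being monotone. The construction
below starts from its analogue in $\R^n$ and shrinks the values to points,
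which by \cite{ChiTra12} cannot yield a counterexample when $\epsilon=0$. It
takes from convex integration \cite{Nash54} the use of oscillations on finer
and finer scales, and from the Mikado flows of \cite{DanSze17} the use of
disjoint periodic pipes. Wild open mappings in dimension at least three are
known in topology \cite{Wals75,Wils73}, where no differential constraint is
involved.

Section \ref{Sect:2} contains the invertibility results. Section \ref{Sect:3}
develops the shrinking procedure, and Section \ref{Sect:4} iterates it to prove
the main result, Theorem \ref{thm:main}. Section \ref{Sect:5} points out what
is left open.

As for notation, $\ball xr$ and $\oball xr$ are the closed and the open
Euclidean ball, $\Usfer$ is the unit sphere of $\R^n$, and $\bd S$ is the
boundary of $S$. A vector $p$ is a regular normal to a set $W$ at
$\bar w\in W$ if $\ip p{w-\bar w}\le o(\|w-\bar w\|)$ for $w\in W$. One writes
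$u\in\Rcoder fx(v)$ if $(u,-v)$ is a regular normal to the graph $\gph f$ at
$(x,f(x))$. Two standard facts will be used.
\begin{itemize}
\item[(N1)] If a function of class ${\rm C}^1$ near $\bar w$ has a local
maximum relative to $W$ at $\bar w$, its gradient there is a regular normal.
Conversely, each regular normal at $\bar w$ is the gradient at $\bar w$ of a
${\rm C}^1$ function on the whole space whose maximum over $W$ is attained at
$\bar w$ only \cite[Theorem 6.11]{RocWet98}.
\item[(N2)] If $g$ is differentiable at $x$, then
$\Rcoder{(f+g)}x(v)=\Rcoder fx(v)+\Der g(x)^*v$ \cite[Theorem 1.62]{Mord06}.
\end{itemize}

\section{Global invertibility via almost positive coderivatives}\label{Sect:2}

A mapping $f$ is called $\beta$-covering if
$\ball{f(x)}{\beta r}\subseteq f(\ball xr)$ for all $x$ and all $r\ge0$. As in
\cite{Uder23}, the passage from local to global invertibility rests on the
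next result.

\begin{theorem}[{\cite[Theorem 2.2]{AruZhu19}}]\label{thm:AruZhu}
If $f:\R^n\longrightarrow\R^n$ is continuous, locally injective and
$\beta$-covering for some $\beta>0$, then $f$ is bijective and $f^{-1}$ is
Lipschitz continuous with constant $\beta^{-1}$.
\end{theorem}

The covering property comes from the classical coderivative criterion (cf.
\cite[Chapter 4]{Mord06}), which is proved here in the form needed.

\begin{proposition}\label{pro:cover}
Let $g:\ball{\bar z}r\longrightarrow\R^n$ be continuous and let $\beta>0$.
Suppose that $\|u\|\ge\beta\|v\|$ whenever $z\in\oball{\bar z}r$ and
$u\in\Rcoder gz(v)$. If $\|y-g(\bar z)\|<\beta r$, then there exists $z$ with
$g(z)=y$ and $\|z-\bar z\|\le\beta^{-1}\|y-g(\bar z)\|$.
\end{proposition}

\begin{proof}
Put $d=\|y-g(\bar z)\|$, and take $\beta'\in(0,\beta)$ and $\theta>0$ with
$d/\beta'+\theta<r$. Let $z$ minimize
$\|g(z)-y\|+\beta'\sqrt{\|z-\bar z\|^2+\theta^2}$ over $\ball{\bar z}r$. Then
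$\|z-\bar z\|\le d/\beta'+\theta<r$. If $g(z)\ne y$, (N1) would give
$u\in\Rcoder gz(v)$ with $\|v\|=1$ and $\|u\|\le\beta'$. Hence $g(z)=y$. It
remains to let $\theta\to0$ and $\beta'\to\beta$.
\end{proof}

In the rest of this section $0\le\epsilon<1$, $\alpha>0$, and
$$
 \beta=\frac\alpha{1+\epsilon},\qquad
 \gamma(\epsilon)=\frac{1-\sqrt{1-\epsilon^2}}{1+\sqrt{1-\epsilon^2}}\in[0,1).
$$
Condition $\Pc\epsilon\alpha$ implies $\|u\|\ge\beta\|v\|$. Therefore each of
its continuous solutions is $\beta$-covering, and only injectivity is in
question. The number $\gamma(\epsilon)$ describes the radial mappings that can
be added to a solution.

\begin{proposition}[Radial perturbations]\label{pro:radial}
Let $f$ satisfy $\Pc\epsilon\alpha$, and let $g(z)=\varphi(\|z\|)z/\|z\|$,
where $\varphi$ is a positive ${\rm C}^1$ function on $(0,\infty)$ such that
$\gamma(\epsilon)\varphi(r)\le r\varphi'(r)\le\varphi(r)$. Then, for every
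$t\ge0$, the mapping $f+tg$ satisfies the inequality in $\Pc\epsilon\alpha$ at
each $z\ne\nullv$.
\end{proposition}

\begin{proof}
Let $t>0$ and $\gamma=\gamma(\epsilon)$, so that
$\epsilon=2\sqrt\gamma/(1+\gamma)$. The operator $A=t\Der g(z)$ is symmetric,
with spectrum in $[\gamma L,L]$, where $L=t\varphi(\|z\|)/\|z\|$. Since
$(A-\gamma L)(L-A)$ is positive semidefinite,
$$
 (1+\gamma)L\ip{Av}v\ge\|Av\|^2+\gamma L^2\|v\|^2\ge2\sqrt\gamma\,L\|Av\|\|v\| .
$$
This is the Kantorovich inequality $\ip{Av}v\ge\epsilon\|Av\|\|v\|$. It yields
$$
 \ip{u+Av}v+\epsilon\|u+Av\|\|v\|\ge\ip uv+\epsilon\|u\|\|v\|,
$$
and (N2) completes the proof.
\end{proof}

\begin{definition}
Given $\gamma\in[0,1)$, a mapping $f:\R^n\longrightarrow\R^n$ is called
{\it $\gamma$-submonotone at $x$} if
$$
 \liminf_{z\to x}\frac{\ip{f(z)-f(x)}{z-x}}{\|z-x\|^{1+\gamma}}\ge0 .
$$
\end{definition}

For $\gamma=0$ this is the submonotonicity of Spingarn \cite{Spin81}, which
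follows from continuity at $x$. For any $\gamma\in[0,1)$ it follows from local
hypomonotonicity, from differentiability at $x$, and from the estimate
$\|f(z)-f(x)\|=o(\|z-x\|^\gamma)$.

\begin{theorem}[Characterization of global invertibility]\label{thm:positive}
Let $f:\R^n\longrightarrow\R^n$ be continuous and satisfy
$\Pc\epsilon\alpha$, with $0\le\epsilon<1$. The following are equivalent:
\begin{itemize}
\item[(a)] $f$ is bijective and $f^{-1}$ is Lipschitz continuous with constant
$(1+\epsilon)/\alpha$;
\item[(b)] every fibre $f^{-1}(y)$ is discrete;
\item[(c)] $f$ is Fr\'echet differentiable at each point of a dense set;
\item[(d)] $f$ is $\gamma(\epsilon)$-submonotone at each point of a dense set.
\end{itemize}
\end{theorem}

\begin{proof}
For $d>0$, let $O_d$ be the set of those $x$ such that $f(z)=f(x)$ for some
$z$ with $0<\|z-x\|<d$. As $f$ is continuous and $\beta$-covering, $O_d$ is
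open. The implications (a) $\Rightarrow$ (b) and (c) $\Rightarrow$ (d) are
clear.

(b) $\Rightarrow$ (c). The closed sets $\R^n\setminus O_{1/k}$, $k\ge1$, cover
$\R^n$. By Baire's theorem, every open ball contains an open ball $U$ on which
$f$ is injective. By the covering property, $f(U)$ is open and the inverse
$g:f(U)\longrightarrow U$ is locally Lipschitz. The image of $g$ has positive
measure, so Rademacher's theorem and the area formula give a point $y$ at
which $g$ has an invertible derivative. Being the continuous inverse of $g$,
the mapping $f$ is differentiable at $g(y)\in U$.

(d) $\Rightarrow$ (a). Write $\gamma=\gamma(\epsilon)$. Fix $\bar x$, let $M$
be the diameter of $f(\ball{\bar x}2)$, and choose $d_0\in(0,1)$ with
$-\frac\beta4\log d_0>M$. It suffices to prove that $O_{d_0}$ misses
$\oball{\bar x}1$. Indeed, $f$ is then injective on $\oball{\bar x}{d_0/2}$,
and Theorem \ref{thm:AruZhu} applies.

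If the open set $O_{d_0}\cap\oball{\bar x}1$ is nonempty, it contains a point
$x$ at which $f$ is $\gamma$-submonotone. After translations, $x=\nullv$ and
$f(\nullv)=f(z_0)=\nullv$, where $d=\|z_0\|\in(0,d_0)$. Let $g$ be as in
Proposition \ref{pro:radial}, with
$$
 \varphi(r)=d^{1-\gamma}r^\gamma+r\le2\max\{r,d\}.
$$
Define
\begin{gather*}
 \Sigma=\{(z,t)\ |\ 0<\|z\|\le1,\ t\ge0,\ f(z)+tg(z)=\nullv\},\\
 J(z,t)=t-\tfrac\beta4\log\max\{\|z\|,d\}.
\end{gather*}
Let $(z,t)\in\Sigma$ with $\|z\|<1$, and let $\theta>0$ be small. The value of
$f+(t+\theta)g$ at $z$ has norm $\theta\varphi(\|z\|)$. By Propositions
\ref{pro:cover} and \ref{pro:radial}, there is $(z',t+\theta)\in\Sigma$ with
$\|z'-z\|\le2\theta\beta^{-1}\max\{\|z\|,d\}$. Consequently
\begin{equation}\label{in:ascent}
 J(z',t+\theta)\ge J(z,t)+\theta-\tfrac\beta4\log(1+2\theta/\beta)>J(z,t).
\end{equation}
In particular, $\sup_\Sigma J>J(z_0,0)=-\frac\beta4\log d>M$. Now, on $\Sigma$
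one has
$$
 0\le t=-\frac{\ip{f(z)}z}{\|z\|\varphi(\|z\|)}
 \le-d^{\gamma-1}\frac{\ip{f(z)}z}{\|z\|^{1+\gamma}} .
$$
Thus $z\to\nullv$ forces $t\to0$ and $J(z,t)\to J(z_0,0)$. A maximizing
sequence therefore stays away from $z=\nullv$. Since
$t=\|f(z)\|/\varphi(\|z\|)$, it is bounded, and $J$ attains its maximum on
$\Sigma$. By \eqref{in:ascent} this happens where $\|z\|=1$. But there
$J(z,t)=t\le M$, a contradiction.
\end{proof}

In the plane, (b) holds automatically, by a result of Bates, Johnson,
Lindenstrauss, Preiss and Schechtman \cite[Section 4]{BJLPS99}. A proof is
included for completeness.

\begin{proposition}[\cite{BJLPS99}]\label{pro:plane}
A continuous $\beta$-covering mapping $f:\R^2\longrightarrow\R^2$ has discrete
fibres.
\end{proposition}

\begin{proof}
Suppose that $f$ is constant, say equal to $\nullv$, along a convergent
sequence of distinct points $x_k$. Take three disjoint open sectors
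$S_j\subset\R^2\setminus\{\nullv\}$ with vertex $\nullv$, and unit vectors
$y_j\in S_j$. Using the covering property along finer and finer partitions of
$[0,1]$, and then the Arzel\`a--Ascoli theorem, one obtains
$\beta^{-1}$-Lipschitz arcs $p_{kj}:[0,1]\longrightarrow\R^2$ with
$p_{kj}(0)=x_k$ and $f(p_{kj}(t))=ty_j$. Along a subsequence, $p_{kj}(1)$
converges for each $j$ to a point of $f^{-1}(y_j)$. Let $U_j$ be the component
of the open set $f^{-1}(S_j)$ containing that point. Then
$p_{kj}((0,1])\subset U_j$ for all large $k$ in the subsequence. So three of
the points $x_k$ are accessible from each of the disjoint domains
$U_1,U_2,U_3$. Joining them by a triod in each domain embeds the graph
$K_{3,3}$ in the plane, which is impossible.
\end{proof}

Since a continuous open function on $\R$ is strictly monotone, one arrives at
the following extension of Theorem \ref{thm:Uderzo}.

\begin{corollary}\label{cor:positive}
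Let $f:\R^n\longrightarrow\R^n$ be continuous and satisfy
$\Pc\epsilon\alpha$, with $0\le\epsilon<1$. Suppose that at least one of the
following holds:
\begin{itemize}
\item[(i)] $\epsilon=0$ or $n\le2$;
\item[(ii)] $f$ is locally hypomonotone;
\item[(iii)] $f$ is locally H\"older continuous with an exponent greater than
$\gamma(\epsilon)$.
\end{itemize}
Then
\begin{itemize}
\item[(t)] $f$ is bijective;
\item[(tt)] $f^{-1}$ is Lipschitz continuous with constant
$(1+\epsilon)/\alpha$.
\end{itemize}
\end{corollary}

\begin{remark}
The constant in (tt) is attained by $f=\beta\,\id$. No such result holds for
$\epsilon>1$. Indeed, the Lipschitz mapping $z\mapsto z^2/|z|$ of the complex
plane is not injective, while its coderivative satisfies $\|u\|\ge\|v\|$, and
hence $\Pc\epsilon{\epsilon-1}$.
\end{remark}

\section{A scheme for shrinking set-valued solutions}\label{Sect:3}

Throughout this section $n\ge3$ and $\epsilon\in(0,1)$ are fixed. ``Periodic''
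means $\Z^n$-periodic, and compactness arguments in the variable $x$ are
carried out modulo $\Z^n$. The space of periodic ${\rm C}^1$ functions on
$\R^n$, scalar or vector-valued, is denoted by $\Cper$ and carries the
${\rm C}^1$ norm.

The plan is to work with set-valued mappings whose values are almost round
unions of balls. In one step, the value at most points $x$ is cut down to a
slightly smaller set. Each discarded piece survives only over a thin network
of lines in the domain, and pieces far from each other receive disjoint
networks. Every new value is then essentially a ball with at most one bump, so
it fits in a ball smaller than the original one.

\begin{definition}[Advancing families]\label{def:advancing}
A {\it tube} is a pair $E=(m,r)$, where $m:\R^n\longrightarrow\R^n$,
$r:\R^n\longrightarrow(0,\infty)$ and $m-\id,\,r\in\Cper$. Its value at $x$ is
$E(x)=\ball{m(x)}{r(x)}$. Let $y=m(x)+r(x)w$, with $w\in\Usfer$. The tube
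{\it advances along} $a\in\R^n$ at $(x,y)$ if
\begin{equation}\label{in:advance}
 \|a-w\|<\epsilon\qquad\hbox{and}\qquad
 \ip w{\Der m(x)a}+\ip{\nabla r(x)}a>1 .
\end{equation}
Let $\Fam$ be a nonempty set of tubes, compact for the ${\rm C}^1$ distance,
and let $\Gamma(x)=\bigcup_{E\in\Fam}E(x)$. The set $\Fam$ is an {\it
advancing family} if each $E\in\Fam$ advances along some vector at every
$(x,y)$ such that $y\in E(x)\cap\bd\Gamma(x)$.
\end{definition}

If $P(x,y)=\|y-m(x)\|^2-r(x)^2$, then $w=\nabla_yP/\|\nabla_yP\|$, and the
second inequality in \eqref{in:advance} reads
$-\ip{\nabla_xP}a>\|\nabla_yP\|$. So \eqref{in:advance} depends on the tube
only through the direction of $\nabla P(x,y)$.

Some constants are now fixed. For $t\in\R$, $p\in\R^n$ and $\nu\in\Usfer$, put
$$
 \varrho(t)=t+\sqrt{1+t^2},\qquad
 w(p,\nu)=\frac{\varrho(\ip p\nu)\nu-p}{\sqrt{1+\|p\|^2}} .
$$
The function $\varrho$ is increasing, with $\varrho^{-1}(R)=(R-1/R)/2$. Given
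$\tau\in(0,\frac1{100}]$, let
$$
 R_0=\tfrac32,\quad R_1=\tfrac32+\tau,\quad
 h_0=\varrho^{-1}(R_0)=\tfrac5{12},\quad h_1=\varrho^{-1}(R_1),\quad
 \sigma=\tfrac\tau{100}.
$$
One has $1\le\varrho'\le2$ on $[0,\infty)$ and $(\varrho^{-1})'\ge0.7$ on
$[R_0,R_1]$. In particular, $h_1\le h_0+\tau<0.43$. Fix $\tau$ so small that
\begin{equation}\label{in:tau}
 \|p\|\le h_1,\quad\ip p\nu\ge h_0,\quad\|q-p\|\le4\tau
 \quad\Longrightarrow\quad
 \Bigl\|w(p,\nu)-\frac q{\|q\|}\Bigr\|<\frac\epsilon2 .
\end{equation}
This is possible because the premises give $q\ne\nullv$ and
$\|p-h_0\nu\|^2\le h_1^2-h_0^2\le\tau$, while $w(h_0\nu,\nu)=\nu$.

\begin{definition}[Frames]\label{def:frame}
A {\it frame} of an advancing family $\Fam$ is a pair $(c,s)$, with
$c-\id\in\Cper$ and $s>0$, such that for every $x$:
\begin{itemize}
\item[(F1)] $r(x)^2-\|m(x)-c(x)\|^2>s^2$ for all $(m,r)\in\Fam$;
\item[(F2)] $R_0s<\|y-c(x)\|<R_1s$ for all $y\in\bd\Gamma(x)$.
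\end{itemize}
\end{definition}

Given a frame, it is convenient to use the coordinate $Y=(y-c(x))/s$. For
$E=(m,r)\in\Fam$, set $\omega_E=(m-c)/s$ and $k_E=(r^2-\|m-c\|^2)/s^2>1$. The
ball $E(x)$ is described by $\|Y\|^2-2\ip{\omega_E(x)}Y-k_E(x)\le0$, and its
radial function is
$$
 R_E(x,\nu)=\ip{\omega_E(x)}\nu+\sqrt{\ip{\omega_E(x)}\nu^2+k_E(x)},
 \qquad\nu\in\Usfer .
$$
Thus $\Gamma(x)$ is star-shaped about $c(x)$, with the continuous radial
function $R=\max_{E\in\Fam}R_E$, and $\bd\Gamma(x)$ consists of the points
$Y=R(x,\nu)\nu$. In particular,
\begin{equation}\label{in:sandwich}
 c(x)\in\Gamma(x)\subseteq\ball{c(x)}{2s}.
\end{equation}
By compactness, a frame remains a frame when an element of $\Cper$ with
sufficiently small \emph{uniform} norm is added to $c$.

With each vector field $\zeta\in\Cper$ one associates the tube
$$
 E_\zeta=\bigl(c+s\zeta,\ s\sqrt{1+\|\zeta\|^2}\bigr).
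$$
It is described by $\|Y\|^2-2\ip{\zeta(x)}Y-1\le0$, and its radial function is
$\varrho(\ip{\zeta(x)}\nu)$. The field $\zeta$ will be said to advance along
$a$ at $(x,\nu)$ if $E_\zeta$ does so at its boundary point in the direction
$\nu$. With $w=w(\zeta(x),\nu)$, this means that
\begin{equation}\label{in:advzeta}
 \|a-w\|<\epsilon\quad\hbox{and}\quad
 \ip w{\Der c(x)a}
 +s\,\frac{\varrho(\ip{\zeta(x)}\nu)}{\sqrt{1+\|\zeta(x)\|^2}}\,
 \ip\nu{\Der\zeta(x)a}>1 .
\end{equation}
This is an open condition on $(x,\nu,a,\zeta(x),\Der\zeta(x)a)$.

The first proposition replaces an advancing family with finitely many fields,
indexed by the vertices of a graph. A field that reaches the level $h_0$ is
either overtaken by a neighbour or advances along a vector assigned to it once
and for all.

\begin{proposition}[Reduction to a finite graph]\label{pro:graph}
Let $(c,s)$ be a frame of an advancing family $\Fam$. There exist a finite
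graph with vertex set $\Gr$, a subset $\Gr_0\subseteq\Gr$, a number
$\kappa\in(0,\frac12)$ and, for each $\mu\in\Gr$, a field $\zeta_\mu\in\Cper$
and vectors $v_\mu\in\Usfer$, $a_\mu\in\Q^n$, such that for all $x\in\R^n$ and
$\nu\in\Usfer$:
\begin{itemize}
\item[(a)] $\|\zeta_\mu(x)\|<h_1$, and
$\|\zeta_\mu(x)-\zeta_{\mu'}(x)\|\le\tau/40$ if $\mu$ and $\mu'$ are adjacent;
\item[(b)] $\|\zeta_\mu(x)\|\le h_0+\tau/4$ for $\mu\in\Gr_0$, and
$(1-\kappa)\max_{\mu\in\Gr_0}\ip{\zeta_\mu(x)}\nu>h_0$;
\item[(c)] if $\theta\in[0,1]$ and $\theta\ip{\zeta_\mu(x)}\nu\ge h_0$, then
$\|w(\theta\zeta_\mu(x),\nu)-v_\mu\|<\epsilon/2$;
\item[(d)] if $\ip{\zeta_\mu(x)}\nu\ge h_0$ and
$\ip{\zeta_\mu(x)}\nu\ge(1-\kappa)\ip{\zeta_{\mu'}(x)}\nu$ for all $\mu'$
adjacent to $\mu$, then $\theta\zeta_\mu$ advances along $a_\mu$ at $(x,\nu)$
for every constant $\theta\in[1-\kappa,1]$.
\end{itemize}
\end{proposition}

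\begin{proof}
{\it Step 1: tangent tubes.} The function $h=\varrho^{-1}\circ R$ is
continuous and, by (F2), takes its values in $(h_0,h_1)$. For $E\in\Fam$ and
$\nu_0\in\Usfer$, consider the following functions of $x$:
$$
 Y_0=R_E(\cdot,\nu_0)\nu_0,\qquad t=\frac{k_E-1}{k_E+\|Y_0\|^2}\in(0,1),\qquad
 \zeta_{E,\nu_0}=(1-t)\omega_E+tY_0 .
$$
The field $\zeta_{E,\nu_0}\in\Cper$ depends continuously on $(E,\nu_0)$, and
$$
 \|Y\|^2-2\ip{\zeta_{E,\nu_0}}Y-1
 =(1-t)\bigl(\|Y\|^2-2\ip{\omega_E}Y-k_E\bigr)+t\|Y-Y_0\|^2 .
$$
By this identity, for each $x$ the ball associated with $\zeta_{E,\nu_0}$ lies
in $E(x)$ and meets $\bd E(x)$ exactly at $Y_0$. Hence
$$
 \ip{\zeta_{E,\nu_0}(x)}\nu\le\varrho^{-1}(R_E(x,\nu))\le h(x,\nu),
$$
and the first inequality is an equality exactly for $\nu=\nu_0$. The identity
also shows that, at the contact point, the defining functions of the two tubes
have positively proportional gradients in $(x,y)$. So the two tubes advance
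there along the same vectors.

Let $\mathcal A$ be the compact set of all
$i=(E,x_0,\nu_0)\in\Fam\times[0,1]^n\times\Usfer$ such that
$R_E(x_0,\nu_0)=R(x_0,\nu_0)$. Take $\psi\in\Cper$ with values in $[0,1]$,
equal to $1$ exactly on $\Z^n$, and put
$$
 \psi_i=\psi(\cdot-x_0),\qquad\zeta_i=\psi_i\,\zeta_{E,\nu_0},\qquad
 q_i=\zeta_{E,\nu_0}(x_0).
$$
The fields $\zeta_{E,\nu_0}$ are equi-Lipschitz. Therefore, if $\psi$ is
supported close enough to $\Z^n$,
\begin{equation}\label{in:qi}
 \|\zeta_i(x)-\psi_i(x)q_i\|\le\tau\quad\hbox{for all }x,\qquad\|q_i\|\le h_1 .
\end{equation}
The gap $G_i(x,\nu)=h(x,\nu)-\ip{\zeta_i(x)}\nu$ is nonnegative. It vanishes
exactly when $x\in x_0+\Z^n$ and $\nu=\nu_0$. At these points $\psi_i=1$ and
$\nabla\psi_i=\nullv$. As $\Fam$ is advancing, $\zeta_i$ advances there along
some vector, which by openness can be taken in $\Q^n$.

{\it Step 2: a finite subfamily.} There is $\eta>0$ such that each
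$i\in\mathcal A$ admits $a_i\in\Q^n$ with
\begin{equation}\label{in:eta}
 G_i(x,\nu)\le2\eta\quad\Longrightarrow\quad
 \zeta_i\hbox{ advances along }a_i\hbox{ at }(x,\nu).
\end{equation}
Otherwise, there would be a sequence $i_l\to i$ in $\mathcal A$ such that no
rational vector serves $\zeta_{i_l}$ on the set $\{G_{i_l}\le\eta_l\}$, where
$\eta_l\to0$. Take the rational vector found for $i$ in Step 1. The points at
which it fails for $\zeta_{i_l}$ accumulate at a zero of $G_i$, against the
openness of \eqref{in:advzeta}.

Reduce $\eta$ so that $\eta\le\tau/4$ and $h>h_0+3\eta$. By compactness, there
is a finite set $I_1\subseteq\mathcal A$ with $\min_{i\in I_1}G_i<\eta$
everywhere. Add finitely many constant fields $\zeta_i$, $i\in I_0$, of norm
$h_0+\eta$, such that $\max_{i\in I_0}\ip{\zeta_i}\nu>h_0$ for all
$\nu\in\Usfer$. Their gaps satisfy $G_i>2\eta$. Hence \eqref{in:qi} and
\eqref{in:eta} hold for them too, with $\psi_i\equiv1$, $q_i=\zeta_i$ and
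$a_i=\nullv$. Let $I=I_0\cup I_1$.

{\it Step 3: the graph.} Fix an integer $N\ge80/\tau$, and let $e_i$ be the
coordinate vectors of $\R^I$. Let $\Gr$ be the set of all $\mu\in N^{-1}\Z^I$
with $\mu_i\ge0$ and $\sum_i\mu_i=1$. Declare $\mu$ and $\mu'$ adjacent if
$\mu'-\mu=(e_j-e_i)/N$ for some $i\ne j$. Define
$$
 D_\mu=1+\eta(1-\|\mu\|^2)\ge1,\qquad
 \zeta_\mu=\frac1{D_\mu}\sum_i\mu_i\zeta_i,\qquad
 q_\mu=\frac1{D_\mu}\sum_i\mu_iq_i .
$$
Set $\Gr_0=\{e_i\ |\ i\in I_0\}$ and $v_\mu=q_\mu/\|q_\mu\|$, any unit vector
being allowed if $q_\mu=\nullv$. Set $a_{e_i}=a_i$, and $a_\mu=\nullv$ for the
other $\mu$.

Since $G_i\ge0$, one has $\|\zeta_i\|<h_1$, and so
$\|\zeta_\mu\|<h_1<\frac12$. For adjacent vertices,
$|D_\mu-D_{\mu'}|\le2\eta/N$, whence $\|\zeta_\mu-\zeta_{\mu'}\|\le2/N$. This
proves (a). Assertion (b) holds for all small $\kappa$.

Under the premise of (c), inequality \eqref{in:qi} gives
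$h_0\le\|\zeta_\mu(x)\|\le\tau+h_1\sum_i\mu_i\psi_i(x)$. Therefore
$$
 \|\zeta_\mu(x)-q_\mu\|\le\tau+h_1\sum_i\mu_i(1-\psi_i(x))
 \le2\tau+h_1-h_0\le3\tau .
$$
Moreover, $\|\theta\zeta_\mu(x)-\zeta_\mu(x)\|\le h_1-h_0\le\tau$. Thus (c)
follows from \eqref{in:tau}.

Next, (d) is proved for $\kappa=0$. Put $g_i=\ip{\zeta_i(x)}\nu$ and
$g=\ip{\zeta_\mu(x)}\nu>0$. The function
$$
 \Theta(\mu')=\sum_i\mu_i'g_i-g\bigl(1+\eta(1-\|\mu'\|^2)\bigr)
$$
is strictly convex and vanishes at $\mu$. By the premise of (d), it is
nonpositive at the neighbours of $\mu$. So $\mu$ is not the midpoint of two
neighbours, which means that $\mu=e_i$ for some $i$, and $g=g_i$. The
inequality $\Theta(e_i+(e_j-e_i)/N)\le0$ then gives
$g_j\le g_i+2\eta g_i\le g_i+\eta$ for all $j\ne i$. Since
$\min_jG_j<\eta$, it follows that $G_i(x,\nu)\le2\eta$, and \eqref{in:eta}
applies.

Finally, suppose that (d) fails along a sequence $\kappa\to0$. After passing to
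a subsequence, $\mu$ is fixed, the points $(x,\nu)$ converge, and
$\theta\to1$. The limit point satisfies the premise of (d) with $\kappa=0$, so
$\zeta_\mu$ advances along $a_\mu$ there. This contradicts the openness of
\eqref{in:advzeta}. Hence (d) holds for all small $\kappa$.
\end{proof}

The second proposition provides the networks. It is the only place where the
assumption $n\ge3$ is used. The graph distance is denoted by $\gd$.

\begin{proposition}[Periodic networks]\label{pro:network}
Let $\Gr$ be the vertex set of a finite graph, $\Gr_0\subseteq\Gr$,
$\kappa\in(0,\frac12)$, and let $v_\mu\in\Usfer$, $a_\mu\in\Q^n$ be given for
$\mu\in\Gr$. There exist $\delta>0$ and nonempty compact sets
$\Phi_\mu\subset\Cper$ of functions with values in $[0,1]$ such that, writing
$\phi_\mu(\xi)=\max_{\phi\in\Phi_\mu}\phi(\xi)$:
\begin{itemize}
\item[(a)] $\phi_\mu\ge1-\kappa$ everywhere, if $\mu\in\Gr_0$;
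\item[(b)] if $\mu\notin\Gr_0$, then $\phi_\mu$ vanishes near $\Z^n$; if also
$\mu'\notin\Gr_0$ and $\gd(\mu,\mu')>2$, then $\phi_\mu\phi_{\mu'}\equiv0$;
\item[(c)] if $\phi\in\Phi_\mu$ and $\phi(\xi)=\phi_\mu(\xi)\ge\frac12$, then
one of the following holds:
\begin{itemize}
\item[(A)] $\ip{\nabla\phi(\xi)}b\ge\delta$ for some
$b\in\ball{v_\mu}{\epsilon/2}$;
\item[(B)] $\ip{\nabla\phi(\xi)}{a_\mu}=0$, and $\phi_{\mu'}(\xi)\ge1-\kappa$
whenever $\gd(\mu,\mu')\le1$.
\end{itemize}
\end{itemize}
\end{proposition}

\begin{proof}
{\it Step 1: lines and ramps.} Let $\Lambda$ be the union of all lines through
two points of $\Q^n$. The set $\Lambda-\Lambda$ lies in a countable union of
two-dimensional planes, so it is null in $\R^n$. One can therefore choose
points $\xi_\mu$ such that $\Lambda$ and the sets $\xi_\mu+\Lambda$ are all
pairwise disjoint. Since $a_\mu$ is rational,
$$
 L_\mu=\xi_\mu+\Z^n+\R a_\mu
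$$
is a closed periodic subset of $\xi_\mu+\Lambda$.

Let $T=6\sqrt n/\epsilon$. Call a {\it $\mu$-ramp} a continuous path
$p:[0,T]\longrightarrow\R^n$ such that, for every integer $k\ge0$, the point
$p(2^{-k}T)$ belongs to $\xi_\mu+2^{-k}\Z^n$, and $p$ is affine on
$[2^{-k-1}T,2^{-k}T]$ with velocity in $\ball{v_\mu}{\epsilon/4}$. Every
$z\in\R^n$ is the initial point of a $\mu$-ramp. Indeed, if $p(2^{-k}T)$ is
chosen within $2^{-k}\sqrt n/2$ of $z+2^{-k}Tv_\mu$, the velocities differ from
$v_\mu$ by at most $3\sqrt n/(2T)=\epsilon/4$. The $\mu$-ramps are
equi-Lipschitz, and their class is closed under uniform limits and integer
translations. Each of them satisfies $p(T)\in L_\mu$ and
$p((0,T])\subset\xi_\mu+\Lambda$.

Put $A_\mu=\R^n$ if $\mu\in\Gr_0$, and
$A_\mu=\bigcup_{\gd(\mu,\mu')\le1}L_{\mu'}$ otherwise. Define
$$
 S_\mu=(L_\mu\times\{T\})\cup
 \{(p(t),t)\ |\ p\hbox{ is a $\mu$-ramp},\ p(0)\in A_\mu,\ 0\le t\le T\},
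$$
and let $W_\mu\supseteq A_\mu$ be the projection of $S_\mu$ to $\R^n$. Both
sets are invariant under integer translations and, by the Arzel\`a--Ascoli
theorem, closed. If $(z,t)\in S_\mu$ and $t<T$, then for every small
$\theta>0$
\begin{equation}\label{in:forward}
 (z+\theta b_\theta,\,t+\theta)\in S_\mu\quad\hbox{for some }
 b_\theta\in\ball{v_\mu}{\epsilon/4}.
\end{equation}
If $(z,T)\in S_\mu$, then $z\in L_\mu\subseteq A_\mu$, so that
$(z,0)\in S_\mu$. Thus every $z\in W_\mu$ occurs in $S_\mu$ with some $t<T$.

For $\mu\notin\Gr_0$ one has
$W_\mu\subseteq\bigcup_{\gd(\mu,\mu')\le1}(\xi_{\mu'}+\Lambda)$. Hence $W_\mu$
misses $\Z^n$, and it misses $W_{\mu'}$ if $\mu'\notin\Gr_0$ and
$\gd(\mu,\mu')>2$. Disjoint closed periodic sets are at positive distance. Let
$r_0\in(0,\frac12)$ be less than half of each of these distances.

{\it Step 2: the functions.} Put $\ell=\kappa/4$ and
$$
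 \chi(\xi)=\max\{0,\,1-r_0^{-2}\,{\rm dist}(\xi,\Z^n)^2\}^2 .
$$
Then $\chi\in\Cper$, and $\nabla\chi\ne\nullv$ wherever $0<\chi<1$. Let
$\Phi_\mu$ consist of the functions
$$
 e^{\ell(t/T-1)}\chi(\cdot-z)^2,\ \ (z,t)\in S_\mu
 \quad\hbox{(cores)},\qquad
 e^{-2\ell}\chi(\cdot-z),\ \ z\in W_\mu\quad\hbox{(walls)}.
$$
This set is compact in $\Cper$. If $\mu\in\Gr_0$, then $(\xi,0)\in S_\mu$ for
every $\xi$, which gives (a). Assertion (b) follows from the choice of $r_0$.
Let $\phi$ and $\xi$ be as in (c). There are three cases.

Suppose that $\phi$ is a core with $t<T$. By \eqref{in:forward}, the function
$e^{\ell\theta/T}\phi(\cdot-\theta b_\theta)$ belongs to $\Phi_\mu$, so its
value at $\xi$ is at most $\phi(\xi)$. If $b$ is a cluster point of $b_\theta$
as $\theta\to0$, one obtains
$\ip{\nabla\phi(\xi)}b\ge\ell\phi(\xi)/T\ge\ell/(2T)$.

Suppose that $\phi$ is a wall centred at $z$. Now \eqref{in:forward} shows that
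$\phi(\cdot-\theta b_\theta)\in\Phi_\mu$, whence
$\ip{\nabla\phi(\xi)}{b_0}\ge0$ for some $b_0\in\ball{v_\mu}{\epsilon/4}$.
Comparison with a core centred at $z$ gives
$\frac12\le\chi(\xi-z)\le e^{-\ell}$. So $\|\nabla\phi(\xi)\|\ge\delta_0$, for
a constant $\delta_0>0$ depending only on $\chi$ and $\ell$. The vector
$b=b_0+\frac\epsilon4\nabla\phi(\xi)/\|\nabla\phi(\xi)\|$ satisfies
$\ip{\nabla\phi(\xi)}b\ge\epsilon\delta_0/4$. In these two cases (A) holds,
with $\delta=\min\{\ell/(2T),\epsilon\delta_0/4\}$.

Suppose finally that $\phi$ is a core with $t=T$, so that $z\in L_\mu$. Then
$\phi(\cdot-\theta a_\mu)\in\Phi_\mu$ for all $\theta\in\R$, whence
$\ip{\nabla\phi(\xi)}{a_\mu}=0$. Comparison with the wall centred at $z$ gives
$\chi(\xi-z)\ge e^{-2\ell}$. If $\gd(\mu,\mu')\le1$, then
$z\in A_{\mu'}\subseteq W_{\mu'}$, and so
$\phi_{\mu'}(\xi)\ge e^{-4\ell}\ge1-\kappa$. This is (B).
\end{proof}

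The two constructions are combined in the main result of this section. Its
essential feature is that the factor $1-\sigma$ does not depend on the family.

\begin{proposition}[Shrinking step]\label{pro:shrink}
Let $(c,s)$ be a frame of an advancing family, and let $F\subset\R^n$ be
finite. Then there exists an advancing family with a frame $(c',s')$ such that
$$
 s'=(1-\sigma)s,\qquad\sup_x\|c'(x)-c(x)\|\le2\sigma s,\qquad
 c'=c\ \hbox{ on }F .
$$
\end{proposition}

\begin{proof}
Apply Proposition \ref{pro:graph}, and then Proposition \ref{pro:network} to
the resulting data. For a positive integer $\lambda$, define
$$
 \mathcal Z=\{\phi(\lambda\,\cdot)\,\zeta_\mu\ |\ \mu\in\Gr,\ \phi\in\Phi_\mu\},
 \qquad\Fam'=\{E_\zeta\ |\ \zeta\in\mathcal Z\}.
$$
These sets are compact. In the coordinate $Y$, the union $\Gamma'(x)$ of the
new balls has the continuous radial function $R'=\varrho\circ h'$, where
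$h'(x,\nu)=\max_{\zeta\in\mathcal Z}\ip{\zeta(x)}\nu$. By Proposition
\ref{pro:graph}(a),(b) and Proposition \ref{pro:network}(a),
$$
 h_0<h'<h_1,\qquad\hbox{that is,}\qquad R_0<R'<R_1 .
$$

{\it Step 1: $\Fam'$ is advancing for all large $\lambda$.} It must be shown
that a field $\zeta=\phi(\lambda\,\cdot)\zeta_\mu$ in $\mathcal Z$ advances
along some vector at $(x,\nu)$ whenever $\ip{\zeta(x)}\nu=h'(x,\nu)$. In that
event $\ip{\zeta_\mu(x)}\nu>h_0$, and
$$
 \theta:=\phi(\lambda x)=\phi_\mu(\lambda x)\ge h_0/h_1\ge\tfrac12 .
$$
So one of the alternatives of Proposition \ref{pro:network}(c) holds at
$\xi=\lambda x$.

In case (A), Proposition \ref{pro:graph}(c) gives
$\|b-w(\zeta(x),\nu)\|<\epsilon$. Moreover,
$$
 \ip\nu{\Der\zeta(x)b}
 =\lambda\ip{\nabla\phi(\lambda x)}b\ip{\zeta_\mu(x)}\nu
 +\theta\ip\nu{\Der\zeta_\mu(x)b}\ge\lambda\delta h_0-K,
$$
where $K=2\max_\mu\sup\|\Der\zeta_\mu\|$. The fraction in \eqref{in:advzeta} is
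at least $1$, and $\Der c$ is bounded. Hence $\zeta$ advances along $b$ once
$\lambda$ exceeds a threshold independent of $\zeta$, $x$ and $\nu$.

In case (B) one has $\theta\ge1-\kappa$. For every neighbour $\mu'$ of $\mu$,
$$
 \phi_{\mu'}(\lambda x)\ip{\zeta_{\mu'}(x)}\nu\le h'(x,\nu)
 \le\ip{\zeta_\mu(x)}\nu,\qquad\phi_{\mu'}(\lambda x)\ge1-\kappa .
$$
By Proposition \ref{pro:graph}(d), the field $\theta\zeta_\mu$ advances along
$a_\mu$ at $(x,\nu)$. So does $\zeta$, because $\zeta(x)=\theta\zeta_\mu(x)$
and $\Der\zeta(x)a_\mu=\theta\,\Der\zeta_\mu(x)a_\mu$.

By Dirichlet's theorem on simultaneous approximation, there are arbitrarily
large $\lambda$ for which all the points $\lambda x$, $x\in F$, are as close to
$\Z^n$ as desired. Fix $\lambda$ above the threshold and such that
\begin{equation}\label{eq:frozen}
 \phi_\mu(\lambda x)=0,\qquad\forall x\in F,\ \forall\mu\notin\Gr_0 .
\end{equation}

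{\it Step 2: a new centre at each point.} Let $Z(x)$ be the set of all
$z\in\R^n$ such that $\|z\|<2\sigma$ and, for every $\nu\in\Usfer$,
\begin{align}
 R'(x,\nu)-\ip z\nu&>R_0(1-\sigma),\label{in:inner}\\
 \|R'(x,\nu)\nu-z\|&<R_1(1-\sigma).\label{in:outer}
\end{align}
Each $Z(x)$ is convex, and the set $\{(x,z)\ |\ z\in Z(x)\}$ is open and
periodic in $x$. The claim is that $Z(x)\ne\varnothing$. Notice first that
\begin{equation}\label{in:numbers}
 \varrho(h_0+\tau/4)\le R_0+\tau/2,\qquad
 R_0+\tau/2+2\sigma<R_1-2\sigma<R_1(1-\sigma).
\end{equation}
Let $H=\max_{\zeta\in\mathcal Z}\|\zeta(x)\|$, so that
$\max_\nu R'(x,\nu)=\varrho(H)$. If $\varrho(H)<R_1(1-\sigma)$, then
$\nullv\in Z(x)$. By \eqref{eq:frozen}, \eqref{in:numbers} and Proposition
\ref{pro:graph}(b), this is the case for every $x\in F$.

Assume now that $\varrho(H)\ge R_1(1-\sigma)$. Then
$H\ge h_0+0.7(\tau-2\sigma)$. Let $H\nu^*$, with $\nu^*\in\Usfer$, be a longest
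vector among the $\zeta(x)$. The corresponding index $\mu^*$ is not in $\Gr_0$,
since $H>h_0+\tau/4$. Put
$$
 z=t_0\nu^*,\qquad t_0=\tfrac32(1+\tau)\sigma=R_1\sigma+\tfrac12\tau\sigma<2\sigma .
$$

To check \eqref{in:inner}, suppose first that $\ip\nu{\nu^*}\le1-\tau$. Then
$\ip z\nu\le R_0\sigma$, and it suffices to recall that $R'>R_0$. If instead
$\ip\nu{\nu^*}>1-\tau$, then
$$
 h'(x,\nu)\ge H-h_1\tau\ge h_0+0.7(\tau-2\sigma)-0.43\tau\ge h_0+\tau/4 .
$$
Hence $R'(x,\nu)-\ip z\nu\ge R_0+\tau/4-2\sigma>R_0$.

Inequality \eqref{in:outer} follows from \eqref{in:numbers} if
$R'(x,\nu)\le R_0+\tau/2$. Otherwise, $h'(x,\nu)$ is attained by a field
$\zeta$ whose index $\mu$ is not in $\Gr_0$. Write $\zeta(x)=H'\nu'$, with
$\nu'\in\Usfer$ and $h_0<H'<h_1$. Both $\phi_\mu$ and $\phi_{\mu^*}$ are
positive at $\lambda x$, so $\gd(\mu,\mu^*)\le2$ by Proposition
\ref{pro:network}(b). The vectors $\zeta_\mu(x)$ and $\zeta_{\mu^*}(x)$ thus
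differ by at most $\tau/20$. Their norms exceed $h_0$, and their directions are
$\nu'$ and $\nu^*$. It follows that
$\|\nu'-\nu^*\|\le\tau/(10h_0)\le\tau/4$. The point $Y=R'(x,\nu)\nu$ lies in
the ball with centre $H'\nu'$ and radius $\sqrt{1+H'^2}$. Consequently
\begin{align*}
 \|Y-z\|&\le\sqrt{1+H'^2}+(H'-t_0)+t_0\|\nu'-\nu^*\|\\
 &<R_1-t_0+\tfrac12\tau\sigma=R_1(1-\sigma),
\end{align*}
and the claim is proved.

{\it Step 3: the new frame.} The mapping $Z$ admits constant selections
locally, and the null selection near $F+\Z^n$. A periodic partition of unity
gives a selection $z\in\Cper$ of $Z$ that vanishes on $F$. Set $c'=c+sz$ and
$s'=(1-\sigma)s$. Property (F2) follows from \eqref{in:inner} and
\eqref{in:outer}, since $\|R'\nu-z\|\ge R'-\ip z\nu$. As for (F1), if
$E_\zeta=(m,r)$ with $\zeta\in\mathcal Z$, then
$$
 \frac{r^2-\|m-c'\|^2}{s^2}=1+2\ip\zeta z-\|z\|^2
 \ge1-1.72\,\sigma-4\sigma^2>(1-\sigma)^2 .
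$$
So $(c',s')$ is a frame of $\Fam'$ with the required properties.
\end{proof}

\section{Lack of invertibility in dimension three and higher}\label{Sect:4}

The link between advancing families and coderivatives is given by the next
proposition.

\begin{proposition}[Passage to the limit]\label{pro:limit}
Let $(c_k,s_k)$ be frames of advancing families $\Fam_k$. If $s_k\to0$ and
$c_k\to f$ uniformly, then $f$ satisfies $\Pc\epsilon1$.
\end{proposition}

\begin{proof}
Let $u\in\Rcoder f{\bar x}(v)$, where one may assume $v\ne\nullv$. By (N1),
there is a ${\rm C}^1$ function $\Psi$ whose maximum over $\gph f$ is attained
only at $(\bar x,f(\bar x))$, and whose gradient there is $(u,-v)$. Let
$(x_k,y_k)$ maximize $\Psi$ over the compact set
$\{(x,y)\ |\ x\in\ball{\bar x}1,\ y\in\Gamma_k(x)\}$. By \eqref{in:sandwich},
this sequence is bounded, its cluster points lie in $\gph f$, and
$\Psi(x_k,y_k)\ge\Psi(\bar x,c_k(\bar x))$. Therefore
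$(x_k,y_k)\to(\bar x,f(\bar x))$, and
$(u_k,-v_k):=\nabla\Psi(x_k,y_k)\to(u,-v)$.

For large $k$ one has $x_k\in\oball{\bar x}1$ and $v_k\ne\nullv$, so that
$y_k\in\bd\Gamma_k(x_k)$. Write $y_k=m(x_k)+r(x_k)w$, with $(m,r)\in\Fam_k$ and
$w\in\Usfer$, and let $a$ satisfy \eqref{in:advance}. Since $y_k$ maximizes
$\Psi(x_k,\cdot)$ over $\ball{m(x_k)}{r(x_k)}$, one has $-v_k=\|v_k\|w$. The
function $x\mapsto\Psi(x,m(x)+r(x)w)$ has a local maximum at $x_k$.
Differentiating it along $a$ gives
$$
 0=\ip{u_k}a+\|v_k\|\bigl(\ip w{\Der m(x_k)a}+\ip{\nabla r(x_k)}a\bigr)
 >\ip{u_k}w-\epsilon\|u_k\|+\|v_k\| .
$$
After multiplication by $\|v_k\|$, this reads
$\ip{u_k}{v_k}+\epsilon\|u_k\|\|v_k\|>\|v_k\|^2$. It remains to let
$k\to\infty$.
\end{proof}

\begin{theorem}[Nowhere injective solutions]\label{thm:main}
Let $n\ge3$ and $\epsilon\in(0,1)$. There is a constant $C>0$ with the
following property. Suppose that:
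\begin{itemize}
\item[(i)] $F\subset\R^n$ is a finite, possibly empty, set;
\item[(ii)] $g:F\longrightarrow\R^n$ and $\Delta>0$ satisfy
$\|g(x)-x\|\le\Delta$ for all $x\in F$.
\end{itemize}
Then there exists a continuous mapping $f:\R^n\longrightarrow\R^n$ such that:
\begin{itemize}
\item[(t)] $\ip uv+\epsilon\|u\|\|v\|\ge\|v\|^2$ for all $x,v\in\R^n$ and
$u\in\Rcoder fx(v)$;
\item[(tt)] $f=g$ on $F$, and $\|f(x)-x\|\le C\Delta$ for all $x\in\R^n$;
\item[(ttt)] every nonempty open set contains an uncountable set on which $f$
is constant.
\end{itemize}
\end{theorem}

\begin{proof}
A dilation of $\R^n\times\R^n$ does not change regular normals, so one may
assume that $F\subset(-\frac12,\frac12)^n$. Using bump functions with disjoint
supports, choose $c_0$ with $c_0-\id\in\Cper$, $c_0=g$ on $F$, and
$\|c_0-\id\|\le\Delta$ everywhere. Let $s_0=3\Delta/\tau$, and let $\Fam_0$
consist of the single tube $(\id,(R_0+\tau/2)s_0)$. This tube advances along
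$(1+\epsilon/2)w$ at the boundary point with normal $w$. Since
$\Delta<\tau s_0/2$, the pair $(c_0,s_0)$ is a frame of $\Fam_0$. Put $F_0=F$,
and fix a dense sequence $(p_k)_{k\ge0}$ in $\R^n$.

Suppose that an advancing family $\Fam_k$, a frame $(c_k,s_k)$ and a finite set
$F_k$ are given. Let $F_k'=F_k\cup\{p_k\}$ and
$$
 \widetilde c_k(x)=c_k(x)+\sum_{p\in F_k'+\Z^n}\psi(x-p)\bigl(c_k(p)-c_k(x)\bigr),
$$
where $\psi$ is smooth, takes values in $[0,1]$, equals $1$ near $\nullv$, and
is supported in a small ball. If this ball is small enough, then
$(\widetilde c_k,s_k)$ is a frame of $\Fam_k$,
$\|\widetilde c_k-c_k\|\le\sigma s_k$, and $\widetilde c_k$ is constant, equal
to $c_k(p)$, near each $p\in F_k'$. For each such $p$, choose a point $p'$ with
$$
 0<\|p'-p\|<2^{-k},\qquad\widetilde c_k(p')=\widetilde c_k(p).
$$
Let $F_{k+1}$ consist of $F_k'$ and of these points. Proposition
\ref{pro:shrink}, applied to $(\widetilde c_k,s_k)$ and $F_{k+1}$, gives an
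advancing family $\Fam_{k+1}$ with a frame $(c_{k+1},s_{k+1})$ such that
$$
 s_{k+1}=(1-\sigma)s_k,\qquad\|c_{k+1}-c_k\|\le3\sigma s_k,\qquad
 c_{k+1}=\widetilde c_k\ \hbox{ on }F_{k+1}.
$$

The mappings $c_k$ converge uniformly to a continuous mapping $f$, with
$\|f-c_0\|\le3s_0$ and $f=c_k$ on $F_k$ for every $k$. This gives (tt) with
$C=1+9/\tau$, while (t) follows from Proposition \ref{pro:limit}. The set
$F_\infty=\bigcup_kF_k$ is dense. For $p\in F_\infty$, the set
$F_\infty\cap f^{-1}(f(p))$ has no isolated points, by construction. Its
closure is a perfect subset of $f^{-1}(f(p))$, and so it meets each
neighbourhood of $p$ in an uncountable set. This proves (ttt).
\end{proof}

If $f$ satisfies $\Pc\epsilon1$, then $\alpha f$ satisfies
$\Pc\epsilon\alpha$. Theorem \ref{thm:main} and Corollary \ref{cor:positive}
therefore settle the question raised in the Introduction.

\begin{corollary}
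Let $n\ge1$, $0\le\epsilon<1$ and $\alpha>0$. The following are equivalent:
\begin{itemize}
\item[(a)] every continuous $f:\R^n\longrightarrow\R^n$ satisfying
$\Pc\epsilon\alpha$ has a global Lipschitz continuous inverse;
\item[(b)] every such $f$ is injective on some nonempty open set;
\item[(c)] $\epsilon=0$ or $n\le2$.
\end{itemize}
\end{corollary}

\begin{remark}
(i) The phenomenon is not caused by a scarcity of regular normals. The
inequality in (t) passes to limits, so it holds for the basic (Mordukhovich)
coderivative as well. By Proposition \ref{pro:cover}, the mapping $f$ is
$(1+\epsilon)^{-1}$-covering. It is thus metrically regular around every point
and strongly regular around none.

(ii) For $\epsilon=0$, the inequality in (t) forces
$\ip{f(x_1)-f(x_2)}{x_1-x_2}\ge\|x_1-x_2\|^2$ by \cite{ChiTra12}. For
$\epsilon>0$ and $n\ge3$, assertion (tt) shows that it imposes no relation at
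all among the values of $f$ at finitely many points.
\end{remark}

\section{Conclusions}\label{Sect:5}

For continuous mappings, the coderivative version of Hadamard's theorem
tolerates any angular error smaller than a right angle in dimensions one and
two, and no error from dimension three on. The hypomonotonicity hypothesis of
Theorem \ref{thm:Uderzo}, although redundant in that statement, is enough to
make the statement stable in every dimension. The part of it that is needed is
identified by Theorem \ref{thm:positive}.

One quantitative point remains open. The frequencies $\lambda$ in Section
\ref{Sect:3} come from compactness arguments, so the proof gives no explicit
modulus of continuity for the counterexamples. It is not decided here whether
they can be H\"older continuous, nor whether the exponent $\gamma(\epsilon)$ in
Corollary \ref{cor:positive} is optimal.

\end{document}
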